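\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Cubic Input Convex Kolmogorov Arnold Networks\\ Saturate on Uniform Propagated Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cubic-ICKAN of Deschatre and Warin is an input convex Kolmogorov--Arnold network whose edges are $C^1$ cubic splines, laid on intervals that are propagated from layer to layer. Its convergence was left open. We prove that, with uniform grids of a fixed number $P$ of cells, it is not a universal approximator of convex functions, whatever its depth and width. With $L$ layers and unrestricted width, the best uniform error has exact order $1/(P\min(L,P))$ in two cases: in the worst case over $1$-Lipschitz convex functions of one variable, and for each fixed non-separable maximum of $N$ affine functions, in any dimension, when $L\ge 2N+1$. For $C^m$ splines of fixed degree larger than $m\ge1$, this order becomes $1/(P\min(L,P)^{1/m})$. We deduce the best accuracy for optimal transport from the cube to a discrete non-product measure. Universality holds if $P$ may grow, or if the grids are adapted and have at least two cells.
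\end{abstract}

\section{Introduction}
Kolmogorov--Arnold networks (KANs) \cite{liu} approximate a function of several variables by stacking layers of the form
\[
 Y'_i=\sum_j \psi_{i,j}(Y_j),
\]
where the univariate functions $\psi_{i,j}$, called edges, are trainable splines. A spline needs an interval on which to place its grid. In \cite{p1kan}, every layer computes the intervals used by the next one. Deschatre and Warin \cite{dw} combine this mechanism with the rule behind input convex neural networks (ICNNs) \cite{amos}: all edges are convex, and they are non-decreasing after the first layer. The resulting networks, called ICKANs, are convex by construction, as needed in optimal control and optimal transport.

Two versions are given in \cite{dw}. The P1-ICKAN has piecewise linear edges. It is proved universal with adapted grids of any fixed number $P\ge2$ of cells, and with uniform grids when $P$ may grow. The Cubic-ICKAN has $C^1$ cubic edges and is intended for problems that use the gradient. No theorem is given for it, and its universality is still treated as unproved in \cite{saddle}.

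\medskip
Known results suggest that depth and width should make grid refinement unnecessary. Unconstrained deep KANs are universal with a fixed number of knots \cite{ismailov}. ICNNs are universal with the ReLU \cite{chen}, and also with a single smooth activation such as softplus or ELU \cite{huang,park}. Lower bounds for ICNNs \cite{valerdi,gagneux,bakaev,simplex} concern networks of limited depth or size, and disappear when layers are added.

In this article we show that smooth ICKANs behave differently. For the Cubic-ICKAN with $L$ layers, our results are the following.
\begin{itemize}
\item With uniform grids of $P$ cells, there is a function $|x_1-t|$ that cannot be approximated better than $c/P^2$, at any depth and width.
\item With uniform grids, the error has exact order $1/(P\min(L,P))$ for the class of $1$-Lipschitz convex functions of one variable. The same order holds for every non-separable maximum of $N$ affine functions once $L\ge2N+1$, with constants depending on the target. For these targets, depth improves the error from $1/P$ to $1/P^2$, and layers beyond order $P$ gain only a constant factor.
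\item The two universal approximation theorems of \cite{dw} do hold for cubic edges. By the first point, the growth of $P$ cannot be removed from the one for uniform grids.
\end{itemize}
We prove these results for splines of any fixed degree and smoothness. A higher degree does not change the rate, and a higher smoothness makes it worse.

The obstruction comes from the propagated intervals. A deep network can sharpen a corner by applying the same smooth edge many times. Each application moves the interval, and hence the grid. To bring a node back to the corner, the network has to enlarge the interval, which coarsens the grid. We show that no network escapes this trade-off, by means of a concave function of the curvature of a neuron and of the position of its interval. The outcome is an inequality of Bernstein type whose constant is bounded independently of depth and width.

Some ingredients are borrowed. Deriving lower bounds from a Bernstein inequality is classical \cite[Chapter 7]{devore}. Our constructions use the running maximum and the duplicated inputs of \cite{chen,dw}, the overestimation of $x-x$ in interval arithmetic \cite{moore}, and the approximation by tangent planes of \cite{dudley,bronshtein}.

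\medskip
Section \ref{sec:ickan} describes the networks and states the results. Section \ref{sec:ot} applies them to optimal transport. The lower bounds are proved in Appendices \ref{app:bern} and \ref{app:lower}, and the upper bounds in Appendix \ref{app:upper}.

\section{Smooth ICKAN}\label{sec:ickan}
All functions are defined on $\Omega=[0,1]^n$, and $\|\cdot\|_\infty$ is the sup norm on $\Omega$. We fix two integers $1\le m<k$ and write $v_+=\max(v,0)$, $v_-=\max(-v,0)$.

\subsection{The one-dimensional functions}
A grid divides a compact interval $I$ into $P$ cells, whose endpoints are the nodes. A \emph{spline} on $I$ is a $C^m$ function that is a polynomial of degree at most $k$ on each cell. The grid is \emph{uniform} if the cells have equal length, and \emph{adapted} if the interior nodes can be chosen freely. Grids are uniform unless stated otherwise. If $I$ is a point, a spline on $I$ is a constant.

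\subsection{The layers}
A neuron is a convex function $Y$ on $\Omega$ together with an interval $I(Y)=[\lo Y,\hi Y]$ containing its values. A neuron of the first layer is built from convex splines $\phi_1,\dots,\phi_n$ on $[0,1]$:
\begin{equation}\label{eq:first}
 \lo Y=\sum_{j=1}^n\min_{t\text{ node}}\phi_j(t),\qquad
 \hi Y=\sum_{j=1}^n\max\bigl(\phi_j(0),\phi_j(1)\bigr),\qquad
 Y(x)=\max\Bigl(\sum_{j=1}^n\phi_j(x_j),\,\lo Y\Bigr).
\end{equation}
The last maximum is the clipping used in \cite{dw}. Our results also hold for the \emph{unclipped} variant, where the minima in $\lo Y$ are taken over all of $[0,1]$.

A neuron $Y$ of a later layer is built from the neurons $Y_j$ of the preceding layer and from convex non-decreasing splines $\psi_j$ on $I(Y_j)$:
\begin{equation}\label{eq:next}
 Y=\sum_j\psi_j(Y_j),\qquad I(Y)=\Bigl[\sum_j\psi_j(\lo Y_j),\ \sum_j\psi_j(\hi Y_j)\Bigr].
\end{equation}
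Clipping has no effect in these layers, because the edges are monotone. Note that $I(Y)$ can be much larger than the true range of $Y$.

We denote by $\Net(P,L)$ the set of functions computed by a neuron of layer $L$, with uniform grids of $P$ cells, arbitrary finite widths and no bound on the coefficients. Identity edges give $\Net(P,L)\subset\Net(P,L+1)$.

\begin{remark}
The Cubic-ICKAN is the case $k=3$, $m=1$, with independent parameters on each edge. The Hermite parametrization of \cite[Section 2.1.2]{dw} produces only convex $C^1$ cubic splines, so our lower bounds apply to it. When its sigmoids equal $1/2$, it produces all convex $C^1$ quadratic splines. These are the only edges that our constructions use for $m=1$, so the upper bounds apply too.
\end{remark}

\subsection{Convergence results}
The rates are expressed in terms of
\begin{equation}\label{eq:R}
 R=R(P,L)=P\,\min(L,P)^{1/m},\qquad\text{so that}\quad P\le R\le P^{1+1/m}.
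\end{equation}
Let $t_P=\bigl(\lfloor (P-1)/2\rfloor+\frac12\bigr)/P\in[\frac14,\frac12]$, the midpoint of a central cell of $[0,1]$.

\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $k$, such that the following holds for all $P,L\ge1$.
\begin{enumerate}
\item[(i)] In every dimension $n\ge1$, the function $f(x)=|x_1-t_P|$ satisfies
\[
 \inf_{g\in\Net(P,L)}\|f-g\|_\infty\ \ge\ \frac cR\ \ge\ \frac{c}{P^{1+1/m}} .
\]
Hence $\bigcup_L\Net(P,L)$ is not dense in the set of Lipschitz convex functions, for any $P$.
\item[(ii)] If $n=1$, every $1$-Lipschitz convex $f$ satisfies $\inf_{g\in\Net(P,L)}\|f-g\|_\infty\le C/R$.
\end{enumerate}
\end{theorem}

In higher dimension, the same rate is exact for individual targets. A function is \emph{separable} if it has the form $\sum_jf_j(x_j)$ on $\Omega$.

\begin{theorem}\label{thm:poly}
Let $f$ be a maximum of $N$ affine functions, and assume that $f$ is not separable. There are $c_f,C_f>0$, depending only on $f$ and $k$, such that for all $P\ge1$ and $L\ge2N+1$,
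\[
 \frac{c_f}{R}\le\inf_{g\in\Net(P,L)}\|f-g\|_\infty\le\frac{C_f}{R},
 \qquad
 \frac{c_f}{R}\le\inf_{g\in\Net(P,L)}\int_\Omega|\nabla f-\nabla g|^2\,dx\le\frac{C_f}{R}.
\]
The lower bounds hold for every $L\ge1$. The upper bounds are reached with width $2n+3$.
\end{theorem}

The next theorem extends \cite[Theorems 2.1 and 2.2]{dw} to smooth edges.

\begin{theorem}\label{thm:univ}
\begin{enumerate}
\item[(i)] There is $C$, depending only on $n$ and $k$, with the following property. For every $P$, every $1$-Lipschitz convex function on $\Omega$ is within $CP^{-2/(n+2)}$, in sup norm, of a network with uniform grids of $P$ cells, width $2n+1$ and at most $CP^{n/(n+2)}$ layers.
\item[(ii)] Networks of arbitrary depth and width with adapted grids of $P$ cells are dense in the set of Lipschitz convex functions on $\Omega$, for the sup norm, if and only if $P\ge2$.
\end{enumerate}
\end{theorem}

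All the lower bounds come from one inequality. Given $\kappa\in(0,\frac14]$, a pair $(z,e)$ is called \emph{admissible} if
\[
 z\in[\kappa,1-\kappa]^n,\qquad \dist(Pz_j,\mathbb Z)\ge\kappa\ \text{ for all }j,\qquad e\in\{-\kappa,\kappa\}^n .
\]
For such a pair and $0\le s\le 1$, we set
\[
 \Delta_sg=g(z+se)+g(z-se)-2g(z).
\]
Every convex function satisfies $\Delta_\delta g\le\delta\Delta_1g$, with equality if all its curvature on the segment $[z-e,z+e]$ is located at $z$. A smooth ICKAN stays away from equality at scales below $1/R$.

\begin{proposition}\label{prop:bern}
There are $\theta\in(0,1)$ and $K>0$, depending only on $k$ and $\kappa$, such that for all $P,L,n\ge1$, all $g\in\Net(P,L)$ and all admissible $(z,e)$,
\begin{equation}\label{eq:bern}
 \Delta_\delta g\le(\theta+KR\,\delta)\,\delta\,\Delta_1g\qquad\text{for }0<\delta\le\frac1{16R}.
\end{equation}
\end{proposition}

The term $\theta$ is due to the clipping only, see Remark \ref{rem:unclipped}.

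\begin{remark}
The failure of density is not limited to non-smooth targets. For small $\eta>0$, the analytic and strongly convex function $\sqrt{(x_1-t_P)^2+\eta^2}+\eta|x|^2$ is close to $|x_1-t_P|$, so it also lies at positive distance from $\bigcup_L\Net(P,L)$.
\end{remark}

\begin{remark}
Non-universality needs three features together: uniform grids, smooth edges and propagated intervals. For $P\ge3$, dropping any one of them restores density, by Theorem \ref{thm:univ}(ii) and Remark \ref{rem:causes}. In particular, our lower bounds do not cover the convex KANs of \cite{thakolkaran}, whose intervals are fixed at initialization and whose edges are extrapolated linearly.
\end{remark}

\section{Application for optimal transport}\label{sec:ot}
Let $\mu$ be the uniform law on $\Omega$ and let $\nu$ be a law with finite second moment. By Brenier's theorem \cite{brenier}, the optimal map from $\mu$ to $\nu$ for the quadratic cost is the gradient of a convex function $f$. In \cite{dw}, this map is estimated by the gradient of a network $g$, and the estimate is scored by the percentage of unexplained variance. Its population version is
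\[
 \mathrm{UVP}(g)=100\,\frac{\int_\Omega|\nabla f-\nabla g|^2\,dx}{\int|y|^2\,d\nu(y)-\bigl|\int y\,d\nu(y)\bigr|^2}.
\]

\begin{corollary}
Suppose that $\nu$ is supported on $N$ points and is not the product of its one-dimensional marginals. There are $c_\nu,C_\nu>0$, depending only on $\nu$ and $k$, such that for all $P\ge1$ and $L\ge2N+1$,
\[
 \frac{c_\nu}{R}\le\inf_{g\in\Net(P,L)}\mathrm{UVP}(g)\le\frac{C_\nu}{R}.
\]
In particular, a Cubic-ICKAN with uniform grids has $\mathrm{UVP}\ge c_\nu/P^2$, whatever its size and its training.
\end{corollary}
\begin{proof}
The gradient of $f$ takes $N$ values almost everywhere, and two supporting planes with the same slope coincide. So $f$ is a maximum of $N$ affine functions. If $f$ were separable, the coordinates of $\nabla f$ would be independent under $\mu$, and $\nu$ would be a product. Theorem \ref{thm:poly} therefore applies.
\end{proof}

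\begin{remark}
The ``product case'' of \cite{dw} has an error floor for a different reason. For $n\ge2$, its potential $3^{-n}\prod_j(x_j^2+x_j+1)$ is not convex on $\Omega$: at $(1,\dots,1)$, its second derivative in the direction $(1,-1,0,\dots,0)$ equals $-2/3$. Its gradient is therefore not a limit of gradients of convex functions, whatever the grid.
\end{remark}

\section{Conclusion}
The Cubic-ICKAN is universal when its grids are refined, or adapted with at least two cells. On a fixed uniform grid it is not. For the targets of Theorems \ref{thm:main} and \ref{thm:poly}, depth improves the error from order $1/P$ to order $1/P^2$ and no further. This gives a structural reason to prefer the adapted version.

We have not optimized the constants, so the bounds describe orders of magnitude and do not predict errors for the values $P\le40$ used in \cite{dw}. One question is left open. For $n\ge2$ and unlimited depth, the worst-case error over all $1$-Lipschitz convex functions lies between $cP^{-1-1/m}$ and $CP^{-2/(n+2)}$, and we do not know its exact order.

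\appendix
\section{Proof of Proposition \ref{prop:bern}}\label{app:bern}
We fix an admissible pair $(z,e)$ and $0<\delta\le1/(16R)$. We write $J=\min(L,P)$, so that $R=PJ^{1/m}$. In this appendix, $c$ and $C$ denote positive constants that depend only on $k$ and $\kappa$.

We use the equivalence of norms on polynomials in the following form. Let $q$ have degree at most $k$, and let $U'\subset U$ be intervals with $|U'|\ge\eta|U|>0$. Then
\begin{equation}\label{eq:poly}
 |U|^i\max_U|q^{(i)}|\le\frac{C(k,\eta)}{|U|}\int_{U'}|q|\qquad\text{for all }i\ge0 .
\end{equation}
To each neuron $Y$, with $y=Y(z)$, we attach the two numbers
\[
 \beta(Y)=\Delta_1Y\ge0,\qquad S(Y)=\kappa^{-1}(\hi Y-y)-(y-\lo Y).
\]
The first measures the curvature of $Y$ along the segment. The second records the position of the interval relative to $y$.

\subsection{The first layer}
\begin{lemma}\label{lem:first}
There is $\theta\in(0,1)$, depending only on $k$ and $\kappa$, such that every neuron $Y$ of the first layer satisfies $S(Y)\ge0$ and $\Delta_\delta Y\le\theta\,\delta\,\beta(Y)$.
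\end{lemma}
\begin{proof}
Since $z_j\in[\kappa,1-\kappa]$, the point $z_j$ is a convex combination of a minimizer of $\phi_j$, with weight at least $\kappa$, and an endpoint of $[0,1]$. By convexity,
\[
 \kappa\bigl(\phi_j(z_j)-\min\phi_j\bigr)\le\max\phi_j-\phi_j(z_j).
\]
If $y>\lo Y$, we sum over $j$ and use $\lo Y\ge\sum_j\min\phi_j$ to get $S(Y)\ge0$. If $y=\lo Y$, this inequality is immediate.

\medskip
For the second claim, let $h=1/P$ and $s_0=h/2$, so that $\delta\le s_0/4$. For $|s|\le s_0$, the point $z_j+se_j$ stays in one cell $U_j$, at distance at least $\kappa h/2$ from its endpoints. Set
\[
 Q_j=\max_{U_j}\phi_j'',\qquad Q=\sum_jQ_j,\qquad F(s)=\sum_j\phi_j(z_j+se_j),\qquad v(s)=Y(z+se)=\max(F(s),\lo Y).
\]
Let $\rho$ be the non-negative measure $v''$. We have
\begin{equation}\label{eq:tent}
 \frac{\Delta_sY}{s}=\int\Bigl(1-\frac{|t|}{s}\Bigr)_+d\rho(t),\qquad 0<s\le1 .
\end{equation}

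We first show that
\begin{equation}\label{eq:massup}
 \rho\bigl((-s_0,s_0)\bigr)\le2Qh .
\end{equation}
This is clear if $F\ge\lo Y$ on $[-s_0,s_0]$, because $F''\le Q$ there. Otherwise $F(s)<\lo Y$ for some $|s|\le s_0$. Let $D_j$ be the absolute difference of the values of $\phi_j$ at the two endpoints of $U_j$. On $U_j$, the function $\phi_j$ lies at most $Q_jh^2/8$ below its chord, so
\[
 \phi_j(z_j+se_j)\ge\min_{t\text{ node}}\phi_j(t)+\frac\kappa2D_j-\frac{Q_jh^2}8 .
\]
Summing over $j$ gives $\sum_jD_j\le Qh^2/(4\kappa)$. Moreover $|\phi_j'|\le D_j/h+Q_jh$ on $U_j$. Hence $|F'|\le\kappa\bigl(Qh/(4\kappa)+Qh\bigr)\le Qh$ on $[-s_0,s_0]$. The function $v$ is then $Qh$-Lipschitz on this interval, which proves \eqref{eq:massup}.

If $\rho((-\delta,\delta))=0$, then $\Delta_\delta Y=0$ and we are done. Otherwise the interval $\{F<\lo Y\}$ does not contain $(-\delta,\delta)$. It therefore misses $[\delta,s_0]$ or $[-s_0,-\delta]$, and $v=F$ on that side. Applying \eqref{eq:poly} to each $\phi_j''\ge0$ on $U_j$, we obtain
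\[
 \rho\bigl(\{s_0/4<|t|<3s_0/4\}\bigr)\ge cQh .
\]
The function $(1-|t|/s_0)_+-(1-|t|/\delta)_+$ is non-negative, and it is at least $1/4$ on this set. By \eqref{eq:tent} and \eqref{eq:massup},
\[
 \beta(Y)\ge\frac{\Delta_{s_0}Y}{s_0}\ge\frac{\Delta_\delta Y}{\delta}+\frac{cQh}4\ge\Bigl(1+\frac c8\Bigr)\frac{\Delta_\delta Y}{\delta}.\qedhere
\]
\end{proof}

\subsection{The effect of one edge}
Let $Y$ be a neuron whose interval has length $Ph>0$, and let $\psi$ be a convex non-decreasing spline on $I(Y)$. We give $\psi(Y)$ the interval $[\psi(\lo Y),\psi(\hi Y)]$. Write $y=Y(z)$, $\beta=\beta(Y)$, $p=\psi'(y)\ge0$, and
\[
 B(u)=\psi(u)-\psi(y)-p\,(u-y)\ge0,\qquad b_s=B\bigl(Y(z+se)\bigr)+B\bigl(Y(z-se)\bigr).
\]
The function $B$ does not decrease as $u$ moves away from $y$. Substituting $\psi(u)=\psi(y)+p(u-y)+B(u)$ in the definitions gives
\begin{equation}\label{eq:chain}
 \Delta_s\psi(Y)=p\,\Delta_sY+b_s,\qquad S\bigl(\psi(Y)\bigr)=p\,S(Y)+\kappa^{-1}B(\hi Y)+B(\lo Y).
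\end{equation}
The next lemma bounds the curvature $b_\delta$ created at the small scale. One part is controlled by the curvature $b_1$ created at the large scale. The other is controlled by $B(\lo Y)$, which displaces the interval.

\begin{lemma}\label{lem:edge}
There is $M\ge0$ such that
\[
 Mh\le p,\qquad Mh^2\le B(\lo Y),\qquad b_\delta\le CR\,\delta^2\Bigl(b_1+\frac{M\beta^2}{PJ}\Bigr).
\]
\end{lemma}
\begin{proof}
Let $\sigma=\delta^{-1}\max_\pm\bigl(Y(z\pm\delta e)-y\bigr)$. The two increments have a non-negative sum, so $|Y(z\pm\delta e)-y|\le\delta\sigma$. If $\sigma=0$, then $b_\delta=0$ and $M=0$ works. We assume $\sigma>0$ and, after replacing $e$ by $-e$ if needed, that the maximum is reached with the sign $+$. By convexity,
\[
 y+\sigma\le Y(z+e)\le\hi Y,\qquad\text{so}\quad\sigma\le Ph .
\]
Set $d=\sigma/(4R)$. Then
\begin{equation}\label{eq:d}
 \delta\sigma\le\frac d4,\qquad d\le\frac\sigma4,\qquad \frac dh\le\frac{J^{-1/m}}4\le\frac14 .
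\end{equation}
Let $q=\psi''\ge0$, which is a polynomial on each open cell. Let $q^*$ be its essential supremum on $W=[y-d/4,y+d/4]\cap I(Y)$. Taylor's formula gives
\begin{equation}\label{eq:bdelta}
 b_\delta\le\delta^2\sigma^2q^* .
\end{equation}
Let $A_+=d^{-1}\int_y^{y+d}q$. We have
\[
 b_1\ge B(y+\sigma)=\int_y^{y+\sigma}(y+\sigma-u)\,q(u)\,du\ge\tfrac34\,\sigma d\,A_+ ,
\]
and therefore
\begin{equation}\label{eq:Aplus}
 \sigma^2A_+\le6R\,b_1 .
\end{equation}
It remains to bound $q^*$. There are three cases.

\medskip
\emph{Case 1: $\beta\le\sigma/2$.} Then $Y(z-e)=2y+\beta-Y(z+e)\le y-\sigma/2$, so $[y-\sigma/2,y]\subset I(Y)$. With $A_-=d^{-1}\int_{y-d}^yq$, we get $b_1\ge B(y-\sigma/2)\ge\frac14\sigma dA_-$, that is, $\sigma^2A_-\le16R\,b_1$. The interval $[y-d,y+d]$ contains at most one node. So each point of $W$ belongs to a subinterval of $[y-d,y+d]$, of length at least $3d/4$, on which $q$ is a polynomial. By \eqref{eq:poly}, $q^*\le C(A_++A_-)$. The lemma follows from \eqref{eq:bdelta} and \eqref{eq:Aplus}, with $M=0$.

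\medskip
\emph{Case 2: no interior node lies in $(y-d/4,y+d/2)$.} Then $q$ is a single polynomial on $W\cup[y,y+d/2]$, and \eqref{eq:poly} gives $q^*\le CA_+$. Again $M=0$ works.

\medskip
\emph{Case 3: $\sigma<2\beta$, and an interior node $\tau$ lies in $(y-d/4,y+d/2)$.} Let $q_L$ and $q_R$ be the polynomials equal to $q$ on $(\tau-h,\tau)$ and on $(\tau,\tau+h)$. Let $M_0=\max_{[\tau-h,\tau]}q_L$. By \eqref{eq:d}, $[y+d/2,y+d]\subset[\tau,\tau+h]$. So \eqref{eq:poly} gives, for every $i\ge0$,
\[
 \max_{[y-d,y+d]}|q_R^{(i)}|\le CA_+d^{-i},\qquad |q_L^{(i)}(\tau)|\le CM_0h^{-i}.
\]
Since $\psi$ is $C^m$, we have $q_L^{(i)}(\tau)=q_R^{(i)}(\tau)$ for $0\le i\le m-2$. We expand $q_L$ at $\tau$, using the first bound for the terms of order $i\le m-2$ and the second for the others. As $W\subset[\tau-d,\tau+d]$, this yields
\[
 q^*\le CA_++CM_0\Bigl(\frac dh\Bigr)^{m-1}\le CA_++CM_0\,J^{\frac1m-1}=CA_++CM_0\,\frac R{PJ}.
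\]
With \eqref{eq:bdelta}, \eqref{eq:Aplus} and $\sigma<2\beta$, we obtain $b_\delta\le CR\delta^2\bigl(b_1+M_0\beta^2/(PJ)\bigr)$.

Finally, the interval $[\tau-3h/4,\tau-h/2]$ is contained in $[\lo Y+h/4,\,y]$. By \eqref{eq:poly}, the integral of $q$ over it is at least $cM_0h$. Since $\psi'(\lo Y)\ge0$,
\[
 p\ge\int_{\lo Y}^yq\ge cM_0h,\qquad B(\lo Y)=\int_{\lo Y}^y(u-\lo Y)\,q(u)\,du\ge\frac c4M_0h^2 .
\]
We take $M=cM_0/4$.
\end{proof}

\subsection{Propagation through the layers}
The quantities $\Delta_\delta$, $\beta$ and $S$ are additive under the sum in \eqref{eq:next}. By Lemma \ref{lem:first} and \eqref{eq:chain}, $S\ge0$ for every neuron. Define on $[0,\infty)^2$
\[
 \Psi(\beta,S)=\frac{\beta S}{\beta+S}=\beta-\frac{\beta^2}{\beta+S},\qquad\Psi(0,0)=0 .
\]
This function is non-decreasing in each variable, concave and positively homogeneous. It is therefore superadditive. For $1\le l\le L$, set
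\[
 \Phi_l(Y)=\begin{cases}(1+l/L)\,\beta(Y)&\text{if }L<P,\\[2pt] \beta(Y)+\Psi\bigl(\beta(Y),S(Y)\bigr)&\text{if }L\ge P.\end{cases}
\]
In both cases $\Phi_l$ is superadditive and $0\le\Phi_l\le2\beta$. In the setting of Lemma \ref{lem:edge}, we claim that for $l<L$,
\begin{equation}\label{eq:gain}
 \Phi_{l+1}\bigl(\psi(Y)\bigr)-p\,\Phi_l(Y)\ge b_1+c\,\frac{M\beta^2}{PJ}.
\end{equation}

Suppose first that $L<P$, so $J=L$. By \eqref{eq:chain}, the left side is at least $b_1+p\beta/L$. Since $p\ge Mh$ and $\beta\le2Ph$, we have $p\beta\ge M\beta^2/(2P)$. This gives \eqref{eq:gain}.

Suppose now that $L\ge P$, so $J=P$, and write $S=S(Y)$. By \eqref{eq:chain}, the bound $B(\lo Y)\ge Mh^2$ and the monotonicity of $\Psi$, the left side is at least
\[
 b_1+\Psi(p\beta,\,pS+Mh^2)-\Psi(p\beta,\,pS).
\]
If $M\beta=0$, this is enough. Otherwise $p\ge Mh>0$, and
\[
 \Psi(p\beta,\,pS+Mh^2)-\Psi(p\beta,\,pS)=\frac{\beta^2Mh^2}{(\beta+S)(\beta+S+Mh^2/p)}\ge c\,\frac{M\beta^2}{P^2},
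\]
because $\beta+S\le(2+\kappa^{-1})Ph$ and $Mh^2/p\le h$. This proves \eqref{eq:gain}.

\medskip
By Lemma \ref{lem:edge} and \eqref{eq:gain}, there is $K_0$, depending only on $k$ and $\kappa$, such that
\begin{equation}\label{eq:step}
 b_\delta\le K_0R\,\delta^2\Bigl(\Phi_{l+1}\bigl(\psi(Y)\bigr)-p\,\Phi_l(Y)\Bigr).
\end{equation}
We prove by induction on $l\le L$ that every neuron $Y$ of layer $l$ satisfies
\begin{equation}\label{eq:inv}
 \Delta_\delta Y\le\theta\,\delta\,\beta(Y)+K_0R\,\delta^2\,\Phi_l(Y).
\end{equation}
For $l=1$, this follows from Lemma \ref{lem:first}. Assume \eqref{eq:inv} for $Y$. We multiply it by $p$ and add \eqref{eq:step}. By \eqref{eq:chain} and $p\beta(Y)\le\beta(\psi(Y))$, we obtain \eqref{eq:inv} for $\psi(Y)$ with index $l+1$. If $I(Y)$ is a point, the same conclusion holds because all terms vanish. The inequality then passes to the sum in \eqref{eq:next} by superadditivity of $\Phi_{l+1}$.

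Since $\Phi_L\le2\beta$, inequality \eqref{eq:bern} holds with $K=2K_0$.\qed

\begin{remark}\label{rem:unclipped}
For unclipped networks, \eqref{eq:bern} holds with $\theta=0$, for all $z\in[\kappa,1-\kappa]^n$ and $e\in[-\kappa,\kappa]^n$. Indeed, Case 1 of Lemma \ref{lem:edge} does not use the monotonicity of $\psi$. Applied to $Y=x_j$, for which $\beta=0$, it gives $\Delta_\delta\phi_j(x_j)\le CR\delta^2\Delta_1\phi_j(x_j)$. This replaces the second claim of Lemma \ref{lem:first}, the only step that used the remaining conditions on $(z,e)$. Letting $\delta\to0$, we see that $\nabla g$ is Lipschitz on $[\kappa,1-\kappa]^n$ with constant $CP^{1+1/m}(\max g-\min g)$, at every depth and width.
\end{remark}

\section{Proof of the lower bounds in Theorems \ref{thm:main} and \ref{thm:poly}}\label{app:lower}
Let $(z,e)$ be admissible, and suppose that for some $\omega>0$ the target satisfies
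\begin{equation}\label{eq:kink}
 \Delta_sf=2\omega s\qquad\text{for }0\le s\le1 .
\end{equation}
Take $\delta=R^{-1}\min\bigl(\frac1{16},\frac{1-\theta}{2K}\bigr)$. By Proposition \ref{prop:bern}, every $g\in\Net(P,L)$ satisfies $\Delta_\delta g\le\frac{1+\theta}2\delta\Delta_1g$. So the error $E=f-g$ satisfies
\begin{equation}\label{eq:test}
 |\Delta_\delta E|+\delta\,|\Delta_1E|\ \ge\ \Delta_\delta E-\frac{1+\theta}2\,\delta\,\Delta_1E\ \ge\ (1-\theta)\,\omega\,\delta .
\end{equation}
We have $|\Delta_sE|\le4\|E\|_\infty$. With $v(s)=E(z+se)$, we also have $|\Delta_sE|\le\int_{-s}^s|v'|\le\sqrt{2s}\,\|v'\|_{L^2(-1,1)}$. Thus \eqref{eq:test} gives
\begin{equation}\label{eq:two}
 \|E\|_\infty\ge\frac{(1-\theta)\,\omega}8\,\delta,\qquad\int_{-1}^1|v'(s)|^2\,ds\ge\frac{(1-\theta)^2\omega^2}8\,\delta .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}(i)}
Take $\kappa=1/4$, $z=(t_P,\dots,t_P)$ and $e=(\kappa,\dots,\kappa)$. This pair is admissible, and $f(x)=|x_1-t_P|$ satisfies \eqref{eq:kink} with $\omega=1/4$. The first inequality in \eqref{eq:two} concludes the proof.\qed

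\subsection{Proof of the lower bounds in Theorem \ref{thm:poly}}
In the open cube, the distributional Hessian of $f$ is carried by the $(n-1)$-dimensional faces that separate two affine pieces. On a face with normal $w$, it is proportional to $ww^\top$. If all these normals were parallel to coordinate axes, the mixed derivatives of $f$ would vanish and $f$ would be separable. Hence there is a ball $\mathcal B\subset\Omega$, with center $z^0$ and radius $r_0$, on which
\[
 f(x)=\ell(x)+|w^\top(x-z^0)|,
\]
where $\ell$ is affine and $w$ has at least two non-zero coordinates.

Let $D$ be the disc with center $z^0$ and radius $r_0/2$ in the hyperplane $\{w^\top(x-z^0)=0\}$. No coordinate is constant on $D$, so each coordinate has a bounded density under the uniform law on $D$. The set $\{t\in[0,1]:\dist(Pt,\mathbb Z)<\kappa\}$ has measure $2\kappa$ for every $P$. We can therefore choose $\kappa\le\min\bigl(1/4,\,r_0/(2\sqrt n)\bigr)$, independently of $P$, such that
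\[
 D_P=\{z\in D:\dist(Pz_j,\mathbb Z)\ge\kappa\text{ for all }j\}
\]
has at least half of the area of $D$.

Choose $e\in\{-\kappa,\kappa\}^n$ with $w^\top e=\kappa\sum_j|w_j|=:\omega>0$. For $z\in D_P$, the pair $(z,e)$ is admissible and $[z-e,z+e]\subset\mathcal B$, so \eqref{eq:kink} holds. The first inequality in \eqref{eq:two} gives the bound in sup norm.

For the gradient, we integrate the second inequality over $z\in D_P$. As $w^\top e\ne0$, the map $(z,s)\mapsto z+se$ is injective on $D\times[-1,1]$ and has a constant non-zero Jacobian. Moreover $|v'(s)|\le|e|\,|\nabla E(z+se)|$ for almost every $(z,s)$. This gives $\int_\Omega|\nabla E|^2\ge c_f/R$.\qed

\section{Proof of the upper bounds and of Theorem \ref{thm:univ}}\label{app:upper}

\subsection{Auxiliary neurons and approximate hinges}
The first layer computes $x_j$ and $-x_j$, with intervals $[0,1]$ and $[-1,0]$. Clipping has no effect on a neuron whose edges are all monotone. We carry these $2n$ neurons through the network with identity edges. Using non-decreasing affine edges, we can then add any affine function $w^\top x+w_0$ to a neuron. This increases the length of its interval by $\sum_j|w_j|$.

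For $P\ge3$, we may also create and carry two neurons that vanish identically:
\[
 Z=x_1+(-x_1),\quad I(Z)=[-1,1],\qquad\quad
 Z'=\Bigl(\frac{(Z-\tau)_+}{1-\tau}\Bigr)^{m+1},\quad I(Z')=[0,1].
\]
Here $\tau=1-2/P>0$ is the last interior node of $I(Z)$. Both neurons are available from layer $3$ on. For $\alpha,\alpha'\ge0$, adding $\alpha Z+\alpha'Z'$ to the sum that defines a neuron leaves its values unchanged and modifies its interval as follows:
\begin{equation}\label{eq:pad}
 [\lo Y,\hi Y]\longmapsto[\lo Y-\alpha,\ \hi Y+\alpha+\alpha'] .
\end{equation}

For $a\ge0$, an \emph{$a$-hinge} on an interval is a non-decreasing $1$-Lipschitz function $r$ such that
\[
 \max(v,-a)\le r(v)\le\max(v,0).
\]

\begin{lemma}\label{lem:max}
Let $f=\max(\ell_1,\dots,\ell_N)$, with $\ell_i$ affine. Define $g_1=\ell_1$ and $g_{i+1}=\ell_{i+1}+r_i(g_i-\ell_{i+1})$, where each $r_i$ is an $a$-hinge on an interval containing the range of $g_i-\ell_{i+1}$. Then $f-a\le g_N\le f$, and $g_N$ is Lipschitz with constant $\max_i|\nabla\ell_i|$.
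\end{lemma}
\begin{proof}
We have $\max(g_i,\ell_{i+1}-a)\le g_{i+1}\le\max(g_i,\ell_{i+1})$. The increment of $g_{i+1}$ between two points is a convex combination of the increments of $g_i$ and $\ell_{i+1}$. Both claims follow by induction.
\end{proof}
In a network, we store only $u_i=g_i-\ell_{i+1}$, with the convention $\ell_{N+1}=0$. Thus
\begin{equation}\label{eq:rec}
 u_1=\ell_1-\ell_2,\qquad u_{i+1}=r_i(u_i)+\ell_{i+1}-\ell_{i+2},\qquad u_N=g_N .
\end{equation}

\begin{lemma}\label{lem:one}
On an interval $I$ with a uniform grid of $P$ cells, some convex non-decreasing spline is an $a$-hinge with $a=(m+1)|I|/P$.
\end{lemma}
\begin{proof}
If $I$ is a point, take $v_+$. Otherwise let $h=|I|/P$, extend the grid to $\R$, and let $\tau$ be the largest node with $\tau\le0$. Let $\psi''$ be the B-spline of degree $m-1$ with knots $\tau-mh,\dots,\tau$ and integral $1$, and impose $\psi(v)=v$ for $v\ge\tau$. Then $\psi$ is a convex $C^m$ spline of degree $m+1\le k$, with $0\le\psi'\le1$ and $v\le\psi(v)\le\max(v,\tau)$. It is constant to the left of $\tau-mh$, so $\psi\ge\tau-mh\ge-(m+1)h$.
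\end{proof}

The next lemma sharpens this hinge by iteration.

\begin{lemma}\label{lem:deep}
Let $P\ge3$, $1\le T\le P$ and $H>0$. Let $u$ be a neuron with $I(u)\subset[-H,H]$, in a layer that contains $Z$ and $Z'$. With $T+1$ more layers, and one neuron per layer besides the carried ones, we can compute a neuron $r(u)$ such that
\[
 r\text{ is an $a$-hinge on $I(u)$ with }a=\frac{60(m+1)H}{P\,T^{1/m}},\qquad I\bigl(r(u)\bigr)\subset[-30(m+1)H,\ 30(m+1)H].
\]
\end{lemma}
\begin{proof}
Let $h_0=6(m+1)H/P$. In the first new layer we apply the edge $\psi$ of Lemma \ref{lem:one}, which is an $h_0$-hinge. In the same layer we use \eqref{eq:pad} with
\[
 \alpha=\psi(\lo u)+h_0\ge0,\qquad\alpha'=(P-2)h_0-\psi(\lo u)-\psi(\hi u)\ge(P-2)h_0-2H\ge0 .
\]
The new neuron has interval $[-h_0,(P-1)h_0]$.

Suppose that, after $i$ further layers, the neuron is an $a_i$-hinge of $u$ and has interval $[-h_i,(P-1)h_i]$, with $0<a_i\le h_i$. This holds for $i=0$ with $a_0=h_0$. The point $0$ is the first interior node of the uniform grid. Hence
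\begin{equation}\label{eq:chi}
 \chi_h(v)=v+\frac{(v_-)^{m+1}}{(m+1)h^m},\qquad v\ge-h,
\end{equation}
is a convex spline on this interval when $h=h_i$. It satisfies $0\le\chi_h'\le1$ and $v\le\chi_h(v)\le\max(v,0)$. Applying it gives an $a_{i+1}$-hinge of $u$, where
\[
 a_{i+1}=-\chi_{h_i}(-a_i)=a_i\Bigl(1-\frac{(a_i/h_i)^m}{m+1}\Bigr).
\]
The image of the interval is $[-\frac m{m+1}h_i,(P-1)h_i]$. In the same layer we use \eqref{eq:pad} with $\alpha=\frac{(P-1)h_i}{(m+1)(P-2)}$ and $\alpha'=0$. The interval becomes $[-h_{i+1},(P-1)h_{i+1}]$, with
\[
 h_{i+1}=h_i\Bigl(1+\frac1{(m+1)(P-2)}\Bigr),
\]
so the construction can be repeated.

For $i\le P$, we have $h_i\le h_0\exp\bigl(\frac P{2(P-2)}\bigr)\le5h_0$. This gives the bound on the final interval. Since $(1-\xi)^{-m}\ge1+m\xi$ for $0\le\xi<1$,
\[
 a_{i+1}^{-m}\ge a_i^{-m}+\frac m{(m+1)h_i^m}\ge a_i^{-m}+\frac1{2(5h_0)^m}\qquad\text{for }i<T.
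\]
Therefore $a_T\le10h_0T^{-1/m}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}
By piecewise linear interpolation, we may assume that $f(x)=\ell(x)+\sum_i\gamma_i(x-t_i)_+$. Here the sum is finite, $t_i\in[0,1]$, $\gamma_i\ge0$, $\sum_i\gamma_i\le2$, and $\ell$ is affine with $|\ell'|\le1$. Replacing each $(x-t_i)_+$ by an $a$-hinge of $x-t_i$ changes $f$ by at most $2a$.

If $P\ge3$ and $L\ge5$, we compute the neurons $x-t_i$ in layer $3$. We apply Lemma \ref{lem:deep} to all of them in parallel, with $H=1$ and $T=\min(P,L-4)\ge\min(L,P)/5$. The weights $\gamma_i$, the sum over $i$ and the term $\ell$ are absorbed in the last layer. This uses $T+4\le L$ layers, and the error is at most $C/R$.

Otherwise $R\le4P$. We use the hinges of Lemma \ref{lem:one} on $[-t_i,1-t_i]$. The resulting function is a single convex $3$-Lipschitz spline on the uniform grid of $[0,1]$, within $2(m+1)/P$ of $f$. Clipping changes it by at most $3/P$.\qed

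\subsection{Proof of the upper bounds in Theorem \ref{thm:poly}}
Write $f=\max(\ell_1,\dots,\ell_N)$, where $N\ge2$. If $P\le2$, then $R\le4$ and $g=\ell_1$ is enough. Let $P\ge3$, and set
\[
 T=\min\Bigl(P,\ \Bigl\lfloor\frac{L-3}{N-1}\Bigr\rfloor-1\Bigr).
\]
Since $L\ge2N+1$, we have $T\ge1$ and $T\ge\min(L,P)/(3N)$.

We compute $u_1$ in layer $3$ and perform each step of \eqref{eq:rec} with Lemma \ref{lem:deep}. The affine term is added in the last layer of the step. The network has $3+(N-1)(T+1)\le L$ layers and width $2n+3$. At each step, the bound $H$ on the interval is multiplied by $30(m+1)$ and increased by a constant depending on $f$. So all the intervals $I(u_i)$ are bounded in terms of $f$ and $m$ only. By Lemma \ref{lem:max}, the output $g$ satisfies $\|f-g\|_\infty\le C_f/R$.

For the gradient, we use a standard estimate for convex functions (compare \cite{chazal}). Both $f$ and $g$ are convex and $\Lambda$-Lipschitz, with $\Lambda=\max_i|\nabla\ell_i|$. Let $v$ be the restriction of $f-g$ to a unit segment of $\Omega$ parallel to an axis. Then $|v'|\le2\Lambda$, and $v'$ has total variation at most $4\Lambda$. Integration by parts gives
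\[
 \int_0^1|v'|^2=\bigl[vv'\bigr]_{0+}^{1-}-\int_{(0,1)}v\,dv'\le8\Lambda\,\|f-g\|_\infty .
\]
Integrating over the other coordinates and summing over the axes, we get $\int_\Omega|\nabla f-\nabla g|^2\le8n\Lambda\|f-g\|_\infty$.\qed

\subsection{Proof of Theorem \ref{thm:univ}}
We first recall the approximation by tangent planes \cite{dudley,bronshtein}. Let $f$ be convex and $1$-Lipschitz. At each $x\in\Omega$, choose a subgradient $\xi(x)$ with $|\xi(x)|\le1$. For $0<\eta\le1$, select $N\le C_n\eta^{-n}$ points $x^i\in\Omega$ such that every $x+\xi(x)$ is within $\eta$ of some $x^i+\xi(x^i)$. Let $\ell_i(x)=f(x^i)+\xi(x^i)^\top(x-x^i)$, so that $\ell_i\le f$. For the index $i$ associated with $x$,
\begin{equation}\label{eq:planes}
 f(x)-\ell_i(x)\le\bigl(\xi(x)-\xi(x^i)\bigr)^\top(x-x^i)\le\tfrac14\bigl|x+\xi(x)-x^i-\xi(x^i)\bigr|^2\le\frac{\eta^2}4 .
\end{equation}

\medskip
(i) We compute $u_1$ in the first layer, and perform each step of \eqref{eq:rec} in one layer with Lemma \ref{lem:one}. The network has $N$ layers and width $2n+1$. Hinges are $1$-Lipschitz, so each step increases the length of the interval by at most $2\sqrt n$, and $|I(u_i)|\le2\sqrt n\,N$. By Lemma \ref{lem:max} and \eqref{eq:planes}, the error is at most
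\[
 \frac{\eta^2}4+\frac{2(m+1)\sqrt n\,N}P .
\]
We take $\eta=P^{-1/(n+2)}$.

\medskip
(ii) For $P=1$, adapted and uniform grids coincide, and Theorem \ref{thm:main}(i) applies. Let $P\ge2$. By \eqref{eq:planes} and Lemma \ref{lem:max}, it is enough to compute an $a$-hinge of a given neuron $u$ for arbitrarily small $a$. If $0$ is not interior to $I(u)$, then $v_+$ is affine on $I(u)$ and is itself an edge. Otherwise $I(u)=[-A,A']$ with $A,A'>0$. We place the first interior node at $0$ and apply the edge $\chi_A$ of \eqref{eq:chi}. The new interval is $[-\frac m{m+1}A,A']$. Repeating this $T$ times gives an $a$-hinge with $a=(\frac m{m+1})^TA$, which tends to $0$.\qed

\begin{remark}\label{rem:causes}
The same constructions show the role of the two other assumptions.

Suppose that the uniform grid could be placed on any interval containing the true range of a neuron. For $P\ge2$, we could then keep one interval $[-h,(P-1)h]$ and apply $\chi_h$ any number $T$ of times. As in Lemma \ref{lem:deep}, this gives an $a$-hinge with $a\le2hT^{-1/m}$, and density follows.

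Suppose instead that the intervals are propagated but the edges are piecewise linear. For $P\ge3$, define $Z'$ with exponent $1$. Then \eqref{eq:pad} turns any interval into $[-h,(P-1)h]$ for $h$ large enough. On this interval $v_+$ is an edge, so \eqref{eq:rec} represents every maximum of finitely many affine functions exactly.
\end{remark}

\end{document}
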